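# Preserving Individual Fairness under Laplacian Post-processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Laplacian smoothing is an inexpensive way to post-process a model for individual fairness (IF). We ask what it does to a model that is already fair. With the usual Gaussian weights, it can multiply the Lipschitz constant by an arbitrarily large factor. We show that this damage is nevertheless small on average, even if each pair of individuals faces its own worst fair model. For every weighted graph on $n$ points with a Mahalanobis fair metric in dimension $d$, and every regularization strength, the amplification has weighted root mean square $O(\sqrt{\min\{d,\log n\}})$. For $\varepsilon\le1$, adding an $\varepsilon$ fraction to the cost of the graph brings the amplification down to $O(\sqrt{\min\{d,\log n\}/\varepsilon})$ on all pairs. Both bounds are optimal up to constant factors. They improve on the $O(\log n)$ bound that follows from the localization of electrical flows. Our main tool is a new inequality for martingales of probability measures: their quadratic variation in earthmover distance is at most a constant times the dimension times the initial variance.

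## 1 Introduction

A model is *individually fair* if it is Lipschitz with respect to a task-specific fair metric [1]. When retraining is too expensive, one can pursue this property by post-processing the predictions. Petersen *et al.* [2] compare two ways of doing so. The first projects the predictions onto the Lipschitz constraints. The second, Graph Laplacian Individual Fairness (GLIF), smooths them over a similarity graph (see also [3]). GLIF needs only a linear solve, and it gives the better trade-off with accuracy in their experiments. They support it with a limit theorem, which identifies the regularizer of a fixed smooth function with an expected squared gradient.

The projection has an advantage that this comparison leaves out: it returns a fair model unchanged. GLIF applies the same linear map whether or not the model needs correcting. In this paper, we ask *how much unfairness GLIF can create*.

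Suppose that three applicants, Ana, Ben and Cleo, have qualifications $0$, $0.001$ and $1.001$, and that the model scores each by exactly this number. Join two applicants by a unit-weight edge if their qualifications differ by at most $1$. Then Ben is joined to Cleo and Ana is not. After smoothing with regularization strength $1$, the scores of Ana and Ben differ by more than $0.125$. The gap between the two most similar applicants has grown by a factor of $125$.

We determine how widespread this effect can be and what it costs to remove. Our contributions are as follows.

1. We bound the mean square amplification of GLIF on an arbitrary graph. The bound assumes nothing about how the data were sampled, and in fixed dimension it does not grow with $n$ (Theorem 3.3).
2. We derive this bound from an inequality for measure-valued martingales (Theorem 3.4).
3. We show that a small addition to the edge weights, chosen without seeing the model, controls the amplification on every pair (Theorem 4.2).
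4. We prove matching lower bounds in the dimension and in the added weight (Theorem 4.3).

## 2 Problem Formulation

Let $x_1,\dots,x_n$, with $n\ge2$, be individuals at fair distances $d_{ij}=d_{\mathcal X}(x_i,x_j)>0$ for $i\ne j$. Outputs $\hat y_1,\dots,\hat y_n$ in a normed space are *$L$-fair* if $\|\hat y_i-\hat y_j\|\le Ld_{ij}$ for all $i,j$. A similarity graph is any symmetric nonnegative matrix $W$ with zero diagonal. The two choices in [2] are binary annotations and

$$W_{ij}=\exp(-\theta d_{ij}^2)\,\mathbf 1\{d_{ij}\le\tau\}.\tag{1}$$

Write $\mathbb L_W$ for the unnormalized Laplacian and $\mathcal E_W(f)=\sum_{i<j}W_{ij}\|f_i-f_j\|_2^2$ for its quadratic form. We allow node weights $\omega_i\ge0$, with at least one positive weight in each connected component. Put $\Omega=\operatorname{diag}(\omega)$ and $S=\{x_i:\omega_i>0\}$. For $\lambda>0$, the objective

$$J_W(f)=\sum_i\omega_i\|f_i-\hat y_i\|_2^2+\lambda\,\mathcal E_W(f)$$

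is minimized by

$$\hat f=R\hat y,\qquad R=(\Omega+\lambda\mathbb L_W)^{-1}\Omega.\tag{2}$$

GLIF is the case $\omega\equiv1$. We use formula (2) for outputs in any normed space.

**Definition 2.1 (Amplification).** The amplification of the pair $\{i,j\}$ is

$$A_{ij}(W)=\sup\big\{|\hat f_i-\hat f_j|/d_{ij}\ :\ \hat y\in\mathbb R^n\text{ is 1-fair}\big\}.$$

Each row $R_i$ of $R$ is a probability distribution on $S$ (see Appendix A.3). Let $\mathrm{EM}$ denote the earthmover, or 1-Wasserstein, distance. Kantorovich duality gives

$$A_{ij}\,d_{ij}=\mathrm{EM}(R_i,R_j).\tag{3}$$

Integrating against an optimal coupling then shows that $\|\hat f_i-\hat f_j\|\le LA_{ij}d_{ij}$ whenever $\hat y$ is $L$-fair on $S$, in *any* norm. Thus the same numbers govern multi-class logits and probability vectors compared in total variation.

**Proposition 2.2.** *Consider GLIF with weights (1) on the real line.*

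1. *For all $\theta,\lambda>0$ and $0<\tau<\infty$, the amplification is unbounded over samples of three points.*
2. *For $\tau=\infty$ and every even $n$, there are a sample and parameters $\theta,\lambda$ with $\max_{ij}A_{ij}>n/4$.*

All proofs are in Appendix A.

### 2.1 Prior Work on Lipschitz Bounds for Graph Laplacians

Three lines of work are relevant. First, a random walk preserves Lipschitz constants if it has nonnegative coarse Ricci curvature [4]. Proposition 2.2 shows that similarity graphs can be far from this case.

Second, Calder *et al.* [5] prove Lipschitz estimates for graph Poisson equations. They consider kernel graphs on independent samples from a manifold, and their constants depend on the manifold and the density.

The third line, on electrical flows, applies to all graphs and is the closest to ours. Join every node to a common ground by a unit conductance, and give the other edges conductances $\lambda W$. Let $I_e$ be the unit current between the endpoints of $e$. For GLIF, summation by parts gives $A_ed_e\le d_e+\sum_{e'}|I_e(e')|d_{e'}$. The localization theorem of Schild *et al.* [6], in the sharp form of Gurel-Gurevich *et al.* [7], then bounds the weighted root mean square amplification by $O(\log n)$. This is the best bound we know how to extract from earlier work. Localization cannot remove the dependence on $n$, because $\sum_{e'}|I_e(e')|$ already has order $\log n$ on the planar grid.

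Localization has also been turned into uniform guarantees for oblivious routing by reweighting, first with mixtures of electrical flows [8] and recently with a single one [9]. Our passage from average to uniform bounds in Section 4 follows the same plan. The new ingredients are the dimension-dependent average bound and the matching construction.

## 3 Amplification on an Arbitrary Graph

Our bound involves two standard parameters of the fair metric.

**Definition 3.1.** The *doubling dimension* $k=k(S)$ is the least $k\ge1$ such that every $Q\subseteq S$ splits into at most $2^k$ sets of diameter at most $\frac12\operatorname{diam}Q$. The *Markov type constant* [10] is the least $M$ such that every stationary reversible Markov chain $(Z_t)$ on $\{x_1,\dots,x_n\}$ satisfies

$$\mathbb E\,d_{\mathcal X}(Z_t,Z_0)^2\le M^2\,t\;\mathbb E\,d_{\mathcal X}(Z_1,Z_0)^2\qquad\text{for all }t\ge1.$$

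**Example 3.2.** The theory in [2] uses a Mahalanobis metric on $\mathbb R^d$. It is Euclidean after a linear map, so $M=1$ by a theorem of Ball [10]. By comparing volumes, a set of diameter $\Delta$ is covered by $9^d$ balls of radius $\Delta/4$. Hence $k\le\min\{4d,\log_2n\}$.

We now state our main theorem.

**Theorem 3.3.** *For every similarity graph $W$, all node weights $\omega$ and every $\lambda>0$,*

$$\sum_{i<j}W_{ij}d_{ij}^2\,A_{ij}(W)^2\ \le\ 750\,kM^2\sum_{i<j}W_{ij}d_{ij}^2.\tag{4}$$

For a single model with Euclidean outputs, the inequality $\mathcal E_W(\hat f)\le\mathcal E_W(\hat y)$ is immediate. The content of (4) is that the supremum over models is *inside* the sum. Give each pair a share proportional to $W_{ij}d_{ij}^2$. Then the pairs with $A_{ij}>t$ have total share at most $750kM^2/t^2$, and they can be listed before any model is seen. On all other pairs, every $L$-fair model remains $tL$-fair in every output norm.

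**Discussion of the scope.** The graph need not be related to the metric. The exponent $2$ cannot be raised: in the three-point example, a pair with share of order $\delta^2$ has amplification of order $1/\delta$.

The constant $M$ is also controlled outside the Mahalanobis case. It is $O(\sqrt p)$ in $\ell_p$ for $p\ge2$ [11], and it is bounded in terms of the doubling dimension of the sample in any metric [12]. Every $n$-point metric embeds in $\ell_p$ with constant distortion for $p$ of order $\log n$. So $M\sqrt k=O(\log n)$ always, which recovers the bound from localization.

Node weights cover the resolvent of a random walk Laplacian. They do not cover the symmetrized version used in GLIF-NRW [2], which in general does not preserve constants.

Theorem 3.3 rests on the following inequality, which does not involve graphs.

**Theorem 3.4.** *Let $S$ be a finite metric space and $o\in S$. Let $\mu_0,\dots,\mu_T$ be a martingale of probability measures on $S$ with $\mu_0$ deterministic. Then*

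$$\mathbb E\sum_{t=1}^T\mathrm{EM}(\mu_t,\mu_{t-1})^2\ \le\ 750\,k(S)\int d_{\mathcal X}(o,x)^2\,d\mu_0(x).$$

Think of $\mu_t$ as a posterior distribution in $\mathbb R^d$. The total expected squared movement of its mean is at most the prior variance. The theorem says that the whole posterior obeys the same bound up to a factor $O(d)$. To obtain Theorem 3.3, we apply it to the posterior of the point where a random walk stops.

The proof uses the entropy bound for martingales of probability vectors (see Neyman [13]) and a decomposition into shells and cells familiar from empirical transport [14]. Summing the shell estimates by the triangle inequality would require more than a second moment. We avoid this loss by showing that distant shells rarely move at the same time.

## 4 Repairing the Similarity Graph

Define the *cost* of a graph as $B(W)=\sum_{i<j}W_{ij}d_{ij}^2$. It bounds the regularizer of any 1-fair model with Euclidean outputs.

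**Definition 4.1.** An *$\varepsilon$-repair* of $W$ is a similarity graph $W'$ with $W'\ge W$ entrywise and $B(W')\le(1+\varepsilon)B(W)$.

A repair keeps every similarity recorded in $W$. It also nearly keeps the basic accuracy guarantee of GLIF. Let $\hat y$ be any model with Euclidean outputs, and let $\hat f'$ be its smoothing on $W'$. For every $L$-fair $g$, such as the Lipschitz projection of $\hat y$,

$$J_W(\hat f')\le J_{W'}(\hat f')\le J_{W'}(g)\le\sum_i\omega_i\|g_i-\hat y_i\|_2^2+(1+\varepsilon)\lambda L^2B(W).\tag{5}$$

The unrepaired graph satisfies this with $\varepsilon=0$.

**Theorem 4.2.** *For all $W\ne0$, $\omega$, $\lambda$ and $\varepsilon>0$, there is an $\varepsilon$-repair $W'$ with*

$$\max_{i\ne j}A_{ij}(W')\le K:=M\sqrt{750\,k\,(1+1/\varepsilon)}.$$

*Consequently, smoothing on $W'$ maps every $L$-fair model, in any output norm, to a $KL$-fair model.*

For a Mahalanobis metric and $\varepsilon\le1$, this gives $K=O(\sqrt{\min\{d,\log n\}/\varepsilon})$. The rate is optimal even when $W$ has the form (1).

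**Theorem 4.3.** *Let $r\ge1$ and $\ell\ge3$ be integers, let $\varepsilon=r/(200\ell^2)$, and let $\tau\in[1,\infty]$. There are $n=2^r\ell$ points in Euclidean $\mathbb R^{7r}$, a set $F$ of pairs, and $\theta,\lambda>0$ with the following property. For GLIF with weights (1), every $\varepsilon$-repair $W'$ satisfies*

$$\frac1{|F|}\sum_{\{i,j\}\in F}A_{ij}(W')\ \ge\ \frac\ell{16}\ \ge\ \frac1{230}\sqrt{\frac r\varepsilon}.$$

The same example shows that Theorem 3.3 is sharp. Take $\ell=3\lceil\sqrt r\,\rceil$, so that $\varepsilon\le1$ and both $d$ and $\log n$ have order $r$. Let $W'$ spread the extra cost $\varepsilon B(W)$ evenly over $F$. The left side of (4) for $W'$ is then at least

$$\varepsilon B(W)(\ell/16)^2\ge r\,B(W')/102400.$$

Since Theorem 3.3 inherits its factor $k$ from Theorem 3.4, that factor is optimal there too.

### 4.1 Extensions

#### 4.1.1 An Explicit Algorithm

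The repair in Theorem 4.2 comes from a fixed point theorem. If we may average several smoothers, then multiplicative weights gives an explicit construction, as in [8].

**Proposition 4.4.** *In the setting of Theorem 4.2, one can construct $\lceil2n\log_2n\rceil$ $\varepsilon$-repairs such that the average of their matrices (2) has amplification at most $4K$ on every pair. The averaged output satisfies the outer inequality in (5). Each repair requires one matrix inversion and $\binom n2$ earthmover computations.*

#### 4.1.2 Extension to New Individuals

Suppose that the outputs on a nonempty subset $S$ of the sample are final, and the remaining individuals are new. The natural Laplacian rule is *harmonic extension* [15], which minimizes $\mathcal E_W$ with the outputs on $S$ held fixed. With kernel weights and small $S$, it is known to develop spikes [16]. Calder and Slepčev [17] reweight the graph to restore continuity in the large-sample limit. A repair gives a Lipschitz bound on every sample.

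**Corollary 4.5.** *Let $W$ be connected and $\varepsilon>0$. There is an $\varepsilon$-repair on which the harmonic extension of any $L$-fair outputs on $S$, in any norm, is $KL$-fair on the whole sample. Here $K$ is as in Theorem 4.2, with $k=k(S)$.*

For Euclidean metrics, $\varepsilon=1$ and $|S|\ge2$, the loss is $O(\sqrt{\min\{d,\log|S|\}})$. This matches the extension bounds that Lee and Naor [18] obtain from random partitions. For samples in $\ell_p$ with $p\ge2$, the loss is $O(\sqrt{p\log|S|})$, compared with $O(p^2\sqrt{\log|S|})$ in Naor and Ren [19].

## 5 Summary and Discussion

Laplacian post-processing can make a fair model arbitrarily unfair on particular pairs. For Mahalanobis metrics, we determined the worst-case order of this effect on average, and its order on all pairs after a small repair. In fixed dimension, neither grows with the sample size.

We close with two limitations. First, the repair depends on $\lambda$, and we do not know how to find a single repair in polynomial time. Second, our constants are not optimized, and we have not evaluated the repair empirically. On a given data set, formula (3) gives the exact amplification of a pair and is the better tool for an audit.

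## Appendix A: Proofs

### A.1 Proof of Proposition 2.2

In both parts we use the 1-fair model $\hat y_i=x_i$.

**Part 1.** Take the points $0,\delta,\tau+\delta$ with $0<\delta<\tau$. Put $a=\lambda e^{-\theta\delta^2}$ and $b=\lambda e^{-\theta\tau^2}$. By (2), the gaps $u=\hat f_2-\hat f_1$ and $v=\hat f_3-\hat f_2$ satisfy

$$(1+2a)u-bv=\delta,\qquad(1+2b)v-au=\tau.$$

Therefore

$$u=\frac{(1+2b)\delta+b\tau}{(1+2a)(1+2b)-ab}\ge\frac{b\tau}{(1+2\lambda)^2},$$

and $A_{12}\ge u/\delta\to\infty$ as $\delta\to0$.

**Part 2.** Take the points $\pm1,\dots,\pm n/2$ and $\lambda=e^{2\theta}$, and let $\theta\to\infty$. Then $\lambda\mathbb L_W=e^\theta\mathbb L_0+o(1)$, where $\mathbb L_0$ is the Laplacian of the two paths formed by the unit gaps. By the resolvent identity, $R-(I+e^\theta\mathbb L_0)^{-1}\to0$. So $R$ converges to the map that averages over each path. The outputs at $\pm1$ tend to $\pm(n/4+1/2)$, and these points are at distance $2$. ∎

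### A.2 Proof of Theorem 3.4

We need two lemmas. The first treats measures of bounded support.

**Lemma A.1.** *If all $\mu_t$ are supported on a set $Q\subseteq S$ of diameter at most $\Delta$, then $\mathbb E\sum_t\mathrm{EM}(\mu_t,\mu_{t-1})^2\le12k\Delta^2$.*

*Proof.* Choose nested partitions $\mathcal P_0=\{Q\},\mathcal P_1,\dots$ such that $\mathcal P_m$ has at most $2^{km}$ cells, each of diameter at most $2^{-m}\Delta$. Pick a point in every cell, and let $\pi_m(x)$ be the point picked in the cell of $\mathcal P_m$ containing $x$. Since $Q$ is finite, $\pi_m(x)=x$ for large $m$. A 1-Lipschitz function $\phi$ on $Q$ can thus be written as

$$\phi=\phi\circ\pi_0+\sum_{m\ge1}(\phi\circ\pi_m-\phi\circ\pi_{m-1}).$$

The first term is constant. The $m$th summand is constant on the cells of $\mathcal P_m$ and is at most $2^{1-m}\Delta$ in absolute value. Let $v_t^m$ be the vector of $\mu_t$-masses of these cells. By duality and Jensen's inequality,

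$$\mathrm{EM}(\mu_t,\mu_{t-1})^2\le\Big(2\Delta\sum_{m\ge1}2^{-m}\|v^m_t-v^m_{t-1}\|_1\Big)^2\le4\Delta^2\sum_{m\ge1}2^{-m}\|v^m_t-v^m_{t-1}\|_1^2.$$

Let $H$ denote Shannon entropy. Pinsker's inequality and the martingale property give

$$\mathbb E\|v^m_t-v^m_{t-1}\|_1^2\le2\,\mathbb E\,\mathrm{KL}(v_t^m\,\|\,v_{t-1}^m)=2\,\mathbb E\big[H(v^m_{t-1})-H(v^m_t)\big].$$

The sum over $t$ telescopes to at most $2km\ln2$. As $\sum_mm2^{-m}=2$, the total is at most $(16\ln2)k\Delta^2\le12k\Delta^2$. ∎

The second lemma controls the simultaneous movement of two martingales. Its unequal exponents are what makes the sum over shells converge.

**Lemma A.2.** *Let $(p_t)$ and $(q_t)$ be $[0,1]$-valued martingales with deterministic initial values. Then*

$$\mathbb E\sum_{t=1}^T|p_t-p_{t-1}|\,|q_t-q_{t-1}|\le9\,p_0^{1/4}q_0^{3/4}.$$

*Proof.* Write $[p]=\sum_t(p_t-p_{t-1})^2$. Burkholder's square function inequality [20] states that, for $1<s<\infty$,

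$$\big\|[p]^{1/2}\big\|_s\le\max\{s-1,(s-1)^{-1}\}\,\|p_T\|_s.$$

By the Cauchy–Schwarz and Hölder inequalities, the left side of the lemma is at most

$$\big\|[p]^{1/2}\big\|_4\,\big\|[q]^{1/2}\big\|_{4/3}\le9\,\|p_T\|_4\,\|q_T\|_{4/3}.$$

Finally, $\mathbb Ep_T^4\le\mathbb Ep_T=p_0$ and $\mathbb Eq_T^{4/3}\le q_0$. ∎

We now prove the theorem in three steps.

**Step 1: Decomposition into shells.** For $a\in\mathbb Z$, let

$$S_a=\{x\in S:2^{a-1}<d_{\mathcal X}(o,x)\le2^a\},\qquad p_{a,t}=\mu_t(S_a).$$

Shells with $p_{a,0}=0$ almost surely never receive mass, and we discard them. Put $\sigma_a=4^ap_{a,0}$ and $\sigma=\sum_a\sigma_a$. Then

$$\sigma\le4\int d_{\mathcal X}(o,x)^2\,d\mu_0(x).\tag{6}$$

Let $\nu_{a,t}=\mu_t(\cdot\mid S_a)$ if $p_{a,t}>0$, and $\nu_{a,t}=\nu_{a,t-1}$ otherwise. If $\phi$ is 1-Lipschitz with $\phi(o)=0$, then $|\phi|\le2^a$ on $S_a$, and

$$\int\phi\,d(\mu_t-\mu_{t-1})=\sum_a(p_{a,t}-p_{a,t-1})\int\phi\,d\nu_{a,t-1}+\sum_ap_{a,t}\int\phi\,d(\nu_{a,t}-\nu_{a,t-1}).$$

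Hence $\mathrm{EM}(\mu_t,\mu_{t-1})\le U_t+V_t$, where

$$U_t=\sum_a2^a|p_{a,t}-p_{a,t-1}|,\qquad V_t=\sum_ap_{a,t}\,\mathrm{EM}(\nu_{a,t},\nu_{a,t-1}).$$

**Step 2: Movement within shells.** Let $\mathbb P_a$ be the probability measure with density $p_{a,T}/p_{a,0}$ with respect to $\mathbb P$. If $X$ is determined at time $t$, then $\mathbb E[p_{a,t}X]=p_{a,0}\mathbb E_aX$. The product $p_{a,t}\nu_{a,t}$ is the restriction of $\mu_t$ to $S_a$, so it is a $\mathbb P$-martingale. It follows that $(\nu_{a,t})_t$ is a $\mathbb P_a$-martingale.

Since $\sum_ap_{a,t}\le1$ and $\operatorname{diam}S_a\le2^{a+1}$, the Cauchy–Schwarz inequality and Lemma A.1 give

$$\mathbb E\sum_tV_t^2\le\sum_ap_{a,0}\,\mathbb E_a\sum_t\mathrm{EM}(\nu_{a,t},\nu_{a,t-1})^2\le48k\sigma.$$

**Step 3: Movement between shells.** Expand $\mathbb E\sum_tU_t^2$ as a double sum over shells. By orthogonality of martingale increments, the diagonal term $a$ is at most $4^a\,\mathbb Ep_{a,T}^2\le\sigma_a$. For $a<b$, Lemma A.2 bounds the term $(a,b)$ by

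$$9\cdot2^{a+b}p_{a,0}^{1/4}p_{b,0}^{3/4}=9\cdot2^{-(b-a)/2}\sigma_a^{1/4}\sigma_b^{3/4}\le9\cdot2^{-(b-a)/2}\Big(\frac{\sigma_a}4+\frac{3\sigma_b}4\Big).$$

Therefore

$$\mathbb E\sum_tU_t^2\le\Big(1+18\sum_{j\ge1}2^{-j/2}\Big)\sigma\le45\sigma.$$

Together, $\mathbb E\sum_t(U_t+V_t)^2\le2(48k+45)\sigma\le186k\sigma$. The theorem follows from (6). ∎

### A.3 Proof of Theorem 3.3

**Step 1: A stopped random walk.** Let $c_i=\omega_i+\lambda\sum_jW_{ij}>0$ and $C=\operatorname{diag}(c)$. Consider the walk that, at node $i$, stops with probability $\omega_i/c_i$ and moves to $j$ with probability $\lambda W_{ij}/c_i$. Every component meets $S$, so the walk stops almost surely, at a point of $S$.

Conditioning on the first step shows that the matrix of stopping distributions solves $(C-\lambda W)R=\Omega$. Since $C-\lambda W=\Omega+\lambda\mathbb L_W$, the row $R_i$ of (2) is the law of the stopping point from $i$.

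The expected number of visits to $i$ from $a$ is $G_{ai}$, where $G=(C-\lambda W)^{-1}C$. The matrix $C-\lambda W$ is symmetric and maps $\mathbf 1$ to $\omega$, so $\omega^\top G=c^\top$. Consequently,

$$\sum_a\omega_a\,\mathbb E\big[\text{number of moves from }i\text{ to }j\ \big|\ \text{start at }a\big]=\lambda W_{ij}.\tag{7}$$

**Step 2: The posterior martingale.** Start the walk at a node $a$ with $\omega_a>0$. Let $\mu_t$ be the conditional law of the stopping point given the first $t$ steps. This is a martingale with $\mu_0=R_a$, and a move from $i$ to $j$ changes it from $R_i$ to $R_j$.

Apply Theorem 3.4 with $o=x_a$, drop the increment at which the walk stops, and let $T\to\infty$. Multiply by $\omega_a$ and sum over $a$. By (7),

$$\lambda\sum_{i,j}W_{ij}\,\mathrm{EM}(R_i,R_j)^2\le750k\sum_{a,j}\omega_aR_{aj}d_{aj}^2.\tag{8}$$

**Step 3: Displacement.** Suppose first that all $\omega_i>0$. For small $\eta>0$, the matrix $P=I-\eta\Omega^{-1}\mathbb L_W$ is stochastic and reversible with respect to $\omega$. With $\beta=\lambda/\eta$,

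$$R=\big(I+\beta(I-P)\big)^{-1}=\sum_{t\ge0}\frac{\beta^t}{(1+\beta)^{t+1}}P^t.$$

The coefficients form a probability distribution with mean $\beta$. By the definition of $M$,

$$\sum_{a,j}\omega_aR_{aj}d_{aj}^2\le M^2\beta\sum_{i,j}\omega_iP_{ij}d_{ij}^2=M^2\lambda\sum_{i,j}W_{ij}d_{ij}^2.$$

The outer inequality extends to vanishing node weights by continuity of (2). Substituting it into (8) and using (3) proves (4). ∎

### A.4 Proofs of Theorem 4.2 and its Extensions

Index the $N=\binom n2$ pairs by $e$. For a probability vector $q$ on the pairs, define

$$W^q_e=W_e+\varepsilon B(W)\,q_e/d_e^2.$$

This is an $\varepsilon$-repair of cost exactly $(1+\varepsilon)B(W)$. Apply Theorem 3.3 to $W^q$ and keep only the added weight on the left. This gives

$$\sum_eq_e\,A_e(W^q)^2\le K^2\qquad\text{for every }q.\tag{9}$$

**Proof of Theorem 4.2.** We use the map from Nash's proof of the existence of equilibria [21]. By (2) and (3), the functions $\psi_e(q)=\max\{A_e(W^q)-K,0\}$ are continuous. Put $\Psi=\sum_e\psi_e$. Brouwer's theorem gives a fixed point $q$ of

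$$q\mapsto\frac{q+\psi(q)}{1+\Psi(q)}.$$

At this point, $q_e\Psi(q)=\psi_e(q)$ for all $e$. If $\Psi(q)>0$, then $A_e(W^q)>K$ whenever $q_e>0$, contradicting (9). So $\Psi(q)=0$, and $W'=W^q$ is the required repair. ∎

**Proof of Proposition 4.4.** Start with $v_e=1$ for all $e$, and run $T=\lceil2n\log_2n\rceil$ rounds. In round $t$, set

$$q_e=\frac{v_e}{2\sum_{e'}v_{e'}}+\frac1{2N},$$

compute $A^t_e=A_e(W^q)$ from (3), and multiply $v_e$ by $1+A_e^t/(Kn)$.

By (9), $A_e^t\le K\sqrt{2N}\le Kn$, and the $v$-weighted mean of $A^t_e$ before the update is at most $\sqrt2K$. Since $1+x\ge2^x$ on $[0,1]$, the final weights satisfy

$$2^{\sum_tA_e^t/(Kn)}\le v_e\le\sum_{e'}v_{e'}\le N\exp(\sqrt2\,T/n).$$

As $T\ge n\log_2N$, it follows that $T^{-1}\sum_tA_e^t\le(1+\sqrt2/\ln2)K\le4K$. The amplification of an average of smoothers is at most the average of their amplifications. The accuracy statement follows from the convexity of $J_W$. ∎

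**Proof of Corollary 4.5.** Take $\omega=t\mathbf 1_S$ and let $t\to\infty$. On any connected graph, the walk of Appendix A.3 converges to the walk stopped on first reaching $S$. Thus $R$ converges to the matrix of harmonic extension, and (4) passes to the limit.

Each $W^q$ is connected, so (9) holds for harmonic extension, whose matrix is also continuous in $q$. The proof of Theorem 4.2 used only these two facts. ∎

### A.5 Proof of Theorem 4.3

We attach a path to each vertex of a cube, with the paths pointing in well-separated directions. Smoothing spreads each vertex far along the paths. A cheap repair cannot mix the cube, so neighboring vertices spread along largely different paths.

**Step 1: The construction.** Choose unit vectors $z_u\in\mathbb R^{6r}$, for $u\in\{0,1\}^r$, with $\langle z_u,z_w\rangle\le1/2$ whenever $u\ne w$. They can be picked greedily among normalized sign vectors: by Hoeffding's inequality, each choice excludes a fraction at most $e^{-6r/8}<2^{-r}$. The individuals are

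$$x_{u,s}=(2u,\ s\,z_u),\qquad u\in\{0,1\}^r,\quad s=0,\dots,\ell-1.$$

Let $F$ consist of the pairs $\{x_{u,0},x_{v,0}\}$ for which $uv$ is an edge of the cube. Let $W^0$ give weight $1$ to the pairs $\{x_{u,s-1},x_{u,s}\}$ and weight $0$ to all others.

The edges of $W^0$ have length $1$, and all other distances are at least $2$. Hence $e^\theta W\ge W^0$, and $e^\theta W\to W^0$ as $\theta\to\infty$. Fix $\theta$ with $(1+\varepsilon)e^\theta B(W)\le(1+2\varepsilon)B(W^0)$, and set $\lambda=\ell^2e^\theta$. Since $B(W^0)\le n$, every $\varepsilon$-repair satisfies

$$\lambda W'=\ell^2W^0+V,\qquad V\ge0,\qquad B(V)\le2\varepsilon\ell^2n=rn/100.$$

Let $R=(I+\lambda\mathbb L_{W'})^{-1}$ and $\mathcal E_0=\ell^2\mathcal E_{W^0}$. Write $\mathbb E_u$ for the average over the cube.

For $g\in\mathbb R^n$, let $\bar g_u$ be its mean on path $u$. We have

$$\bar g_u-g_{u,0}=\sum_{s=1}^{\ell-1}(1-s/\ell)(g_{u,s}-g_{u,s-1}),\qquad\sum_{s=1}^{\ell-1}(1-s/\ell)^2\le\ell/3.$$

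The Cauchy–Schwarz inequality, followed by $(a+b)^2\le\frac43a^2+4b^2$, gives

$$\mathbb E_u(g_{u,0}-\bar g_u)^2\le\frac{\mathcal E_0(g)}{3n},\qquad\mathbb E_u\,g_{u,0}^2\le\frac4{3n}\big(\|g\|_2^2+\mathcal E_0(g)\big).\tag{10}$$

**Step 2: Smoothing reaches far along the paths.** Let $h_{u,s}=s$ and $g=Rh$. As $R$ is doubly stochastic, $g$ and $h$ have the same mean $\bar h=(\ell-1)/2$. Diagonalizing $\mathbb L_{W'}$ and using $t/(1+t)^2\le1/4$ gives

$$\mathcal E_0(g)\le\lambda\mathcal E_{W'}(g)\le\tfrac14\|h-\bar h\mathbf 1\|_2^2\le n\ell^2/48.$$

By the first inequality in (10), and since $\ell\ge3$,

$$\mathbb E_u\,g_{u,0}\ge\frac{\ell-1}2-\frac\ell{12}\ge\frac\ell4.\tag{11}$$

**Step 3: Smoothing does not reach far across the cube.** For $c=1,\dots,r$, let $\chi^c_{u,s}=u_c$ and $\xi^c=R\chi^c-\chi^c$. The vector $\chi^c$ is constant on each path, so $\mathcal E_0(\chi^c)=0$ and $\mathcal E_0(\xi^c)=\mathcal E_0(R\chi^c)$. Comparing the GLIF objective at its minimizer $R\chi^c$ with its value at $\chi^c$ gives

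$$\|\xi^c\|_2^2+\mathcal E_0(\xi^c)\le\mathcal E_V(\chi^c).$$

Moreover, $\sum_c\mathcal E_V(\chi^c)\le B(V)/4\le rn/400$. By the second inequality in (10), $\mathbb E_u\sum_c(\xi^c_{u,0})^2\le r/300$.

For fixed $u$ and $c$, the difference $w_c-u_c$ does not change sign as $w$ varies. Thus

$$\rho_u:=\sum_{w,s}R_{(u,0),(w,s)}\|u-w\|_1=\sum_c|\xi^c_{u,0}|,$$

and the Cauchy–Schwarz inequality yields

$$\mathbb E_u\,\rho_u\le r/\sqrt{300}\le r/16.\tag{12}$$

**Step 4: Neighbors use different paths.** Put $a_w(u)=\sum_ss\,R_{(u,0),(w,s)}\ge0$. Then

$$\sum_wa_w(u)=g_{u,0},\qquad\sum_wa_w(u)\|u-w\|_1\le\ell\rho_u.$$

Fix $w$ and orient every edge of the cube away from $w$. At a vertex $u$, the outdegree minus the indegree is $r-2\|u-w\|_1$. Summing over the edges $uv$, we get

$$\sum_{uv}|a_w(u)-a_w(v)|\ge\sum_ua_w(u)\big(r-2\|u-w\|_1\big).$$

Now sum over $w$ and divide by $|F|=r2^{r-1}$. By (11) and (12),

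$$\frac1{|F|}\sum_{uv}\sum_w|a_w(u)-a_w(v)|\ge\frac2r\Big(\frac{r\ell}4-\frac{r\ell}8\Big)=\frac\ell4.\tag{13}$$

**Step 5: A fair model that detects the difference.** For any signs $\zeta_w\in\{\pm1\}$, the model $\hat y_{w,s}=\zeta_ws/2$ is 1-fair. This is clear within a path. For $w\ne w'$, it follows from

$$\|sz_w-s'z_{w'}\|_2^2\ge s^2+s'^2-ss'\ge(s+s')^2/4.$$

The smoothed output is $\hat f_{u,0}=\frac12\sum_w\zeta_wa_w(u)$. Given an edge $uv$, let $\zeta_w$ be the sign of $a_w(u)-a_w(v)$. The points $x_{u,0}$ and $x_{v,0}$ are at distance $2$, so their amplification is at least $\frac14\sum_w|a_w(u)-a_w(v)|$. Averaging over $F$ and using (13) gives $\ell/16$. Finally, $\sqrt{r/\varepsilon}=\sqrt{200}\,\ell$ and $16\sqrt{200}<230$. ∎
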